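# Nash equilibrium seeking under partial decision information: The communication price of nonsmoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many communication rounds are needed to solve a nonsmooth monotone game when each agent knows its own cost and feasible set and has unlimited computing power. On any network of diameter $D$, accuracy $\varepsilon$ costs $\Theta(D\varepsilon^{-2})$ rounds if the game mapping is bounded, and $\Theta(D\varepsilon^{-2/(1+\nu)})$ rounds if it is Hölder continuous with exponent $\nu<1$. The lower bounds hold in high dimension for all randomized protocols with messages of polynomial length. In contrast, $O(D\varepsilon^{-1})$ rounds suffice for nonsmooth zero-sum games and for distributed convex optimization. Thus, in general monotone games, no algorithm can confine nonsmoothness to the local problems of the agents.

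## I. Introduction

In Nash equilibrium (NE) seeking under partial decision information, each agent knows its own optimization problem completely, and learns about the rest of the game only from its neighbors [1]–[3]. Communication is usually the scarce resource. A basic design question is therefore how much of it can be replaced by local computation.

Proximal methods are the natural tool for this trade. Bianchi and Grammatico [1] proved that a preconditioned proximal-point (PPP) algorithm converges even for discontinuous game mappings, provided that an augmented operator is restricted monotone. In their scheme, the lack of smoothness is felt only inside the local subproblems. This paper asks whether nonsmoothness can be kept local, by any method, when monotonicity is assumed on the game mapping itself. Three groups of results bear on the question.

The first suggests a positive answer. Minimizing a sum of Lipschitz convex functions takes order $\varepsilon^{-2}$ subgradient evaluations, but only $O(\varepsilon^{-1})$ communication rounds [4], [5]. The same saving is available for saddle-point problems [6]. When two agents control the two sides of a saddle problem, only the smoothness of the coupling matters for communication [7]. However, these methods need either monotone local operators or a Lipschitz coupling. The pieces of a continuous game mapping known to the individual agents are monotone only in trivial cases [1, Prop. 2].

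The second consists of lower bounds for restricted algorithms. The $\varepsilon^{-2}$ oracle bound [8] counts evaluations, which are free in our setting. The round bounds in [5], [7], [9] assume that iterates stay in the span of certain local vectors, and they are at most of order $\varepsilon^{-1}$. The $\varepsilon^{-2}$ bound for games in [10] is caused by channel noise.

The third concerns arbitrary protocols [11], [12]. There, the hard instances are finite games without a monotonicity requirement.

We answer the question in the negative, with tight bounds. Our contributions are as follows:

- We prove that, on every network, every protocol needs $\Omega(D\varepsilon^{-2/(1+\nu)})$ rounds for games with a $\nu$-Hölder mapping, $\nu\in[0,1)$. Two interacting agents suffice, and the hard games are strongly monotone on the whole space (§V, Theorem 1). The bound matches the extragradient method. For $\nu=0$, its dependence on $\varepsilon$ is the square of that for zero-sum games (§IV).
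- We prove the same bound for unconstrained games with many scalar agents and a globally bounded mapping (§V, Theorem 2). Hence the phenomenon does not depend on private constraints.

All proofs are collected in the Appendix.

## II. Preliminaries

*1) Notation:* Norms are Euclidean, $s_+=\max\{s,0\}$, and $\operatorname{col}$ stacks vectors. We write $\operatorname{proj}_S$ and $\mathrm N_S$ for the projection onto, and the normal cone of, a closed convex set $S$. Constants hidden in $O(\cdot)$ are universal.

*2) Operator-theoretic background [13]:* An operator $A$ is $\mu$-strongly monotone if $\langle g-g',x-x'\rangle\ge\mu\|x-x'\|^2$ whenever $g\in A(x)$ and $g'\in A(x')$. It is monotone if this holds with $\mu=0$. Its resolvent is $\mathrm J_A=(\mathrm{Id}+A)^{-1}$. A dot denotes the derivative along a Lipschitz curve, which exists almost everywhere (a.e.). A locally Lipschitz map $A$ is $\mu$-strongly monotone if $\langle\dot A,\dot x\rangle\ge\mu\|\dot x\|^2$ a.e. along every line segment.

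*3) Almost orthogonal vectors:* An *$\eta$-frame* is a finite family of unit vectors whose pairwise inner products lie in $[-\eta,\eta]$. By Gershgorin's theorem, the Gram matrix of any $\ell$ of them has its eigenvalues in $[1-\ell\eta,1+\ell\eta]$. By Hoeffding's inequality for random sign vectors, $\mathbb R^d$ contains an $\eta$-frame of size $L$ whenever $d>4\eta^{-2}\ln L$.

## III. Mathematical setup

### A. The game

Each agent $i\in\{1,\dots,N\}$ chooses $x_i\in\mathcal X_i\subseteq\mathbb R^{n_i}$ to minimize $f_i(x_i,x_{-i})$. Let $\mathcal X=\prod_i\mathcal X_i\subseteq\mathbb R^n$. The game mapping is
$$F(x)=\operatorname{col}\big((\partial_{x_i}f_i(x))_i\big),$$
and $x^\star$ is a NE if and only if $0\in F(x^\star)+\mathrm N_{\mathcal X}(x^\star)$.

**Assumption 1 (Convexity and monotonicity).** Each $\mathcal X_i$ is nonempty, closed and convex. Each $f_i$ is continuous on $\mathbb R^n$ and convex in $x_i$. The mapping $F$ is monotone on $\mathbb R^n$.

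**Assumption 2 (Existence).** There is a NE $x^\star$ with $\|x^\star\|\le R/2$.

**Assumption 3 (Smoothness).** For all $x,x'$ within distance $\rho\in(0,R]$ of $\mathcal X$,
$$\|g-g'\|\le H\|x-x'\|^\nu\qquad\forall g\in F(x),\ g'\in F(x').$$

Here $\nu\in[0,1]$ and $0^0=1$, so the case $\nu=0$ covers bounded, set-valued mappings. The margin $\rho$ serves only to allow the rounding of messages.

### B. The communication network

The agents are the nodes of a connected undirected graph of diameter $D\ge1$. In each synchronous round, every agent sends a string of $B$ bits to each neighbor. Some limit on the message length is necessary, as otherwise the agents could exchange their entire cost functions in $D$ rounds.

### C. The partial decision information scenario

As in [1], agent $i$ is given $\mathcal X_i$ and the whole function $f_i$. The graph, the dimensions and the constants in Assumptions 2–3 are public.

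**Definition 1.** In a *protocol*, each message of agent $i$, and its final output $\hat x_i\in\mathcal X_i$, is an arbitrary function of $(f_i,\mathcal X_i)$, of the messages it has received, and of shared random bits.

### D. Accuracy

We use the restricted gap function
$$\operatorname{gap}(x)=\sup\{\langle g,x-w\rangle : w\in\mathcal X,\ \|w\|\le R,\ g\in F(w)\},$$
which is nonpositive at every NE, by monotonicity. The goal is $\operatorname{gap}(\hat x)\le\varepsilon$. Our bounds are expressed through
$$\Lambda:=\left(\frac{HR^{1+\nu}}{\varepsilon}\right)^{2/(1+\nu)},$$
which we assume to be at least $2$.

## IV. Two benchmarks

The first benchmark uses no local computation beyond subgradients and projections. It is the known rate of the extragradient method [14], [15], implemented by relaying the iterates.

**Proposition 1.** Under Assumptions 1–3, a deterministic protocol attains $\operatorname{gap}(\hat x)\le\varepsilon$ in $O(D\Lambda)$ rounds, with $B=O(n\log(n\Lambda R/\rho))$.

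The second shows what proximal steps achieve when the private data are monotone.

**Definition 2.** A game is *$M$-split* if each agent $i$ also knows a maximally monotone operator $A_i$ on $\mathbb R^n$ with the following property. For all $w\in\mathcal X$, every $g\in F(w)$ is a sum of vectors $g_i\in A_i(w)$ with $\|g_i\|\le M_i$. The numbers $M_i$ are public and sum to $M$.

**Example 1.** In a two-player zero-sum game, or in a game with a common cost, agent 1 knows $F$. Under Assumption 1, such a game is $M$-split whenever $\|F\|\le M$ on $\mathcal X$. The feasible sets may be private.

**Proposition 2.** Under Assumptions 1–2, an $M$-split game can be solved to accuracy $\varepsilon\le MR$ in $O(DMR/\varepsilon)$ rounds, with $B=O(n\log(nMR/\varepsilon))$.

This is the counterpart of [4]–[6] in our setup. The protocol is the primal-dual method of [16], which is a PPP iteration [17].

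| Games | Rounds | Reference |
|---|---|---|
| Split (e.g., zero-sum), bounded mapping | $O(D\varepsilon^{-1})$ | Proposition 2 |
| Monotone, bounded mapping | $\Theta(D\varepsilon^{-2})$ | Proposition 1, Theorems 1–2 |
| Monotone, $\nu$-Hölder mapping | $\Theta(D\varepsilon^{-2/(1+\nu)})$ | Proposition 1, Theorems 1–2 |

*Table I: Dimension-free round complexity with unlimited local computation.*

## V. The lower bounds

Our main result states that Proposition 1 cannot be improved. Below, $c>0$ and $C$ are universal constants, and $C_\nu$ depends only on $\nu$.

**Theorem 1.** Let $\nu\in[0,1)$, $\Lambda\ge C$ and $B\ge2$. For every connected graph with $N\ge2$ nodes and diameter $D$, there is a finite family of games satisfying Assumptions 1–3, with
$$n\le N+\Lambda^{C_\nu}\log(NB),\qquad \rho\ge R\Lambda^{-C_\nu},$$
that has the following property. For every protocol with at most $cD\Lambda$ rounds, there is a game in the family on which, with probability at least $0.9$,
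$$\operatorname{gap}(\hat x)>\varepsilon\qquad\text{and}\qquad\|\hat x-x^\star\|\ge cR .$$
In all these games, $F$ is $(c\varepsilon/R^2)$-strongly monotone on $\mathbb R^n$, $\mathcal X$ is compact, and $\|F\|\le HR^\nu$ on $\mathcal X$. Only two agents have data that vary within the family.

The dimension depends only logarithmically on $B$, so $B$ can exceed any fixed polynomial in $n$. In particular, Theorem 1 covers the messages of Proposition 1, and the dimension-free round complexity is $\Theta(D\Lambda)$ on every graph.

The games in Theorem 1 have private feasible sets, and $F$ grows quickly away from $\mathcal X$. Proposition 2 tolerates both features. With many agents, both can be removed.

**Theorem 2.** Let $\nu\in[0,1]$, $\Lambda\ge C$, $B\ge2$, and let $D\ge4$ be even. There exist a graph of diameter $D$ with $N\le\Lambda^C(D+\log B)$ nodes, and a finite family of games satisfying Assumptions 1–3, such that:

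(i) $\mathcal X_i=\mathbb R$ for all $i$, and $\|F\|\le HR^\nu$ on $\mathbb R^N$;

(ii) every protocol with at most $cD\Lambda$ rounds has $\operatorname{gap}(\hat x)>\varepsilon$, with probability at least $0.9$, on some game in the family.

**Remark 1.** Take $\nu=0$. With two interacting agents and the same bounds on $F$ and $\mathcal X$, zero-sum games take $O(DHR/\varepsilon)$ rounds, while general-sum games take $\Omega(DH^2R^2/\varepsilon^2)$. No preconditioner, augmented operator or local subproblem can close this gap, since every finite-precision implementation is a protocol. In terms of the strong monotonicity modulus $\mu$, reducing the distance from the NE by a constant factor can take $\Omega(DH^2/(\mu R)^2)$ rounds.

**Remark 2 (Proof idea).** The NE encodes a secret path of length $T=\Theta(\Lambda)$ in a tree, which the agents can uncover only one step at a time. This part adapts standard tools: pointer chasing [18], round elimination [19] and secret sharing [20]. Coupling consecutive coordinates in a chain is familiar from oracle bounds [8], [21]. Encoding a path by well-separated vectors appears in [12].

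The difficulty is to make the game mapping both monotone and bounded independently of $T$, although no agent knows the path. By Proposition 2, a sum of bounded monotone pieces cannot do this with two agents. We use a chain that is bounded on nonincreasing sequences, and let each agent read the path from the joint action by thresholding. Thresholding destroys monotonicity. We restore it with a public term that has large curvature but a negligible gradient.

## VI. Conclusion and outlook

For nonsmooth monotone games, complete knowledge of one's own cost does not reduce the worst-case number of communication rounds below that of the extragradient method. The savings offered by proximal methods require further structure, such as a splitting into monotone operators.

Our hard games have dimension polynomial in $1/\varepsilon$, with exponents that we did not optimize, so the bounds say nothing about small dimensions. It also remains open whether $\varepsilon^{-2}$ rounds are necessary when the number of agents is bounded and, at the same time, all feasible sets are public.

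## Appendix

### 1) Proof of Proposition 1

Set $k=\lceil36\Lambda\rceil$, $l=R/\sqrt k$, $\alpha=l^{1-\nu}/(4H)$ and $\zeta=\min\{\rho,R/(2k)\}$, so that $\zeta\le l/2$. Let $[x]$ be a coordinatewise rounding with $\|[x]-x\|\le\zeta$. From $x^0=\operatorname{proj}_{\mathcal X}(0)$, iterate
$$y^t=\operatorname{proj}_{\mathcal X}(x^t-\alpha g^t),\qquad x^{t+1}=\operatorname{proj}_{\mathcal X}(x^t-\alpha\tilde g^t),$$
with $g^t\in F([x^t])$ and $\tilde g^t\in F([y^t])$. Relaying $[x^t]$ and $[y^t]$ to all agents takes $2D$ rounds.

Fix $w\in\mathcal X$ and $g\in F(w)$, and put $d_t=\|x^t-w\|$ and $l_t=\|y^t-x^t\|$. The two projection inequalities give
$$2\alpha\langle\tilde g^t,y^t-w\rangle\le d_t^2-d_{t+1}^2+\alpha^2\|\tilde g^t-g^t\|^2-l_t^2 .$$
We have $\alpha Hs^\nu\le(l+s)/4$ for all $s\ge0$. Hence $\alpha\|\tilde g^t-g^t\|\le(2l+l_t)/4$. Monotonicity at $w$ and $[y^t]$ also gives
$$2\alpha\langle g-\tilde g^t,y^t-w\rangle\le2\alpha\zeta\|g-\tilde g^t\|\le\tfrac12\zeta(l+\zeta+l_t+d_t).$$
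Combining these bounds,
$$2\alpha\langle g,y^t-w\rangle\le d_t^2-d_{t+1}^2+l^2+\tfrac12\zeta d_t-\tfrac34l_t^2. \tag{1}$$

For $w=x^\star$ and $g\in F(x^\star)\cap-\mathrm N_{\mathcal X}(x^\star)$, the left side is nonnegative. Induction then gives $d_t,l_t\le2R$ for $t<k$. So all iterates have norm at most $5R$, which yields the bound on $B$.

For any $w\in\mathcal X$ with $\|w\|\le R$, we now have $d_0\le R$ and $d_t\le4R$. Summing (1), the average $\hat x$ of $y^0,\dots,y^{k-1}$ satisfies
$$\operatorname{gap}(\hat x)\le\frac{3R^2}{2\alpha k}=6HR^{1+\nu}k^{-(1+\nu)/2}\le\varepsilon.\qquad\blacksquare$$

### 2) Proof of Proposition 2

By doubling $M$, we may assume $M_i\ge M/(2N)$. For $\omega=(x,\lambda_1,\dots,\lambda_N)$, define a monotone operator $\mathcal A$ and a symmetric matrix $\Phi$ by
$$\mathcal A(\omega)=\operatorname{col}\Big(\mathrm N_{\mathcal X}(x)+\sum_i\lambda_i,\ (A_i^{-1}(\lambda_i)-x)_i\Big),$$
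$$\|\omega\|_\Phi^2=\frac{2M}R\|x\|^2+\sum_i\Big(\frac R{M_i}\|\lambda_i\|^2-2\langle x,\lambda_i\rangle\Big).$$
By Young's inequality, this form is within constant factors of $\frac MR\|x\|^2+\sum_i\frac R{M_i}\|\lambda_i\|^2$. Start from $\omega^0=0$. The PPP step $\Phi(\omega^t-\omega^{t+1})\in\mathcal A(\omega^{t+1})$ reads
$$x^{t+1}=\operatorname{proj}_{\mathcal X}\Big(x^t-\frac R{2M}\sum_i\lambda_i^t\Big),\qquad\lambda_i^{t+1}=\mathrm J_{\frac{M_i}RA_i^{-1}}\Big(\lambda_i^t+\frac{M_i}R(2x^{t+1}-x^t)\Big).$$
It takes $O(D)$ rounds on a breadth-first spanning tree.

Let $w\in\mathcal X$ with $\|w\|\le R$, let $g=\sum_ig_i\in F(w)$ be as in Definition 2, and put $\omega=(w,g_1,\dots,g_N)$. Then $(g,0)\in\mathcal A(\omega)$ and $\|\omega\|_\Phi^2\le5MR$. By monotonicity,
$$2\langle g,x^{t+1}-w\rangle\le\|\omega^t-\omega\|_\Phi^2-\|\omega^{t+1}-\omega\|_\Phi^2 .$$
Thus the average of $x^1,\dots,x^k$ has gap at most $5MR/(2k)$.

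It remains to round the messages. The exact step is nonexpansive in $\|\cdot\|_\Phi$, and $x^\star$ provides a fixed point of squared norm at most $5MR$. Hence the iterates have norm $O(\sqrt{MR})$. With $O(\log(nk))$ bits per coordinate, each step is perturbed by at most $\sqrt{MR}/k^2$ in this norm. The output then moves by $O(R/k)$, and its gap by $O(MR/k)$. $\blacksquare$

### 3) Auxiliary results

Let $T$ be an integer larger than a universal constant, let $\kappa\ge3$ be an integer, and set
$$\mu=\frac1{100T},\qquad\gamma=T^{-\kappa},\qquad\tau=\frac{\gamma^2}{T^2},\qquad\eta=\tau^4 .$$
The symbol $o(1)$ refers to $T\to\infty$, uniformly in $\kappa$.

**Thresholding.** Given an $\eta$-frame $(v_p)$, define
$$\theta_p(x)=(\langle v_p,x\rangle-\tau)_+,\qquad\varphi(x)=\tfrac12\|x\|^2-\tfrac12\sum_p\theta_p(x)^2,$$
$$r(x)=\nabla\varphi(x)=x-\sum_p\theta_p(x)v_p .$$
The index $p$ is *active* at $x$ if $\theta_p(x)>0$. Along a Lipschitz curve we have, a.e., $\dot\theta_p=\langle v_p,\dot x\rangle$ if $p$ is active and $\dot\theta_p=0$ otherwise.

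Call $x$ *admissible with coefficients $\xi$* if $\xi\ge0$, $\sum_p\xi_p\le T$ and $\|x-\sum_p\xi_pv_p\|\le\eta$.

**Lemma 1.** At an admissible point $x$:

(i) $|\langle v_p,x\rangle-\xi_p|\le\tau/2$ and $\xi_p-2\tau\le\theta_p(x)\le\xi_p$ for all $p$. At most $2T/\tau$ indices are active, and $\|r(x)\|\le\gamma$.

(ii) Along any Lipschitz curve, at a.e. time at which $x$ is admissible, $\|\dot r\|\le\|\dot x\|$. Moreover, for every set $J$ of at most $T$ inactive indices,
$$\langle\dot r,\dot x\rangle\ge\max\Big\{\|\dot r\|^2,\ \sum_{p\in J}\langle v_p,\dot x\rangle^2\Big\}-\gamma\|\dot x\|^2 .$$

*Proof.* (i) We have $|\langle v_p,x\rangle-\xi_p|\le\eta(T+1)\le\tau/2$. This gives the bounds on $\theta_p$. It also shows that $\xi_p>\tau/2$ for active $p$, which bounds their number. Finally,
$$\Big\|\sum_p(\xi_p-\theta_p)v_p\Big\|^2\le2\tau T+\eta T^2\le3\gamma^2/T,$$
so $\|r(x)\|\le\gamma$.

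(ii) We have $\dot r=(I-\Pi)\dot x$, where $\Pi=\sum_{p\text{ active}}v_pv_p^\top$. Put $\eta'=(2T/\tau+T)\eta\le\gamma/2$. Every nonzero eigenvalue $\lambda$ of $\Pi$ satisfies $|\lambda-1|\le\eta'$. Hence every eigenvalue satisfies $|1-\lambda|\le1$ and $1-\lambda\ge(1-\lambda)^2-2\eta'$. This proves the claims involving $\|\dot r\|$. The remaining one follows from $\Pi+\sum_{p\in J}v_pv_p^\top\preceq(1+\eta')I$. $\blacksquare$

**The secret word.** Let $m\ge2$ and let $q>m$ be prime. A *letter* is a pair $a=(a',a'')\in\mathbb F_q^2$. Its *shares* are $s_i(a)=a'+ia''$, for $i=1,\dots,m$. Two distinct letters have the same $i$-th share for at most one $i$.

Draw a uniformly random word $a_1\cdots a_T$, and denote its prefixes by $u_0=\varnothing,u_1,\dots,u_T$. For each $i$, define a labelling $\sigma_i$ of the words of length less than $T$ by setting
$$\sigma_i(u_{t-1})=s_i(a_t),\qquad t=1,\dots,T,$$
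and drawing all other labels independently and uniformly from $\mathbb F_q$.

A word of length at most $T$ is *$i$-consistent* if $s_i(a)=\sigma_i(u)$ for each of its nonempty prefixes $ua$. Considering the first letter at which a word leaves the secret word gives:

**(P)** The words $u_t$ are $i$-consistent for all $i$. Every other word is $i$-consistent for at most one $i$.

Fix a public $(\eta/2)$-frame $(e_{u,s})$ in $\mathbb R^d$, indexed by $|u|<T$ and $s\in\mathbb F_q$, with $d=O(\eta^{-2}T\log q)$. Write
$$e^i[u]=e_{u,\sigma_i(u)},\qquad e^i_t=e^i[u_{t-1}].$$
Let $u^-$ be $u$ without its last letter. We set $e^i[u]=0$ if $|u|=T$, and $e^i[\varnothing^-]=0$.

Suppose that the graph contains $m$ sets of agents, called *teams*, at mutual distance at least $D'\ge1$. The data of team $i$ depend only on $\sigma_i$, and all other agents have fixed data. Team $i$ outputs $\hat x_i\in\mathbb R^d$. Let $b$ be $D'B$ times the largest number of edges leaving a team, and choose the prime $q\in[mb/\tau^3,2mb/\tau^3]$.

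**Lemma 2.** For every protocol with at most $D'\lfloor T/4\rfloor$ rounds, with probability at least $0.9$,
$$|\langle e^i_t,\hat x_i\rangle|\le\tau\|\hat x_i\|\qquad\text{for all $i$ and all }T/2<t\le T. \tag{2}$$

*Proof. Step 1: Phases.* Group the rounds into phases of length $D'$. Suppose that all messages that left the teams in earlier phases are public. Then everyone can reconstruct the states of the agents outside the teams.

Nothing sent by another team in the current phase can reach team $i$ before the end of the phase. So team $i$ can compute in advance the at most $b$ bits that it will send out during the phase. The protocol is therefore simulated by $k=\lfloor T/4\rfloor$ phases, in each of which the teams simultaneously broadcast $b$ bits each.

*Step 2: Round elimination.* Consider $k$-phase broadcast protocols in which each team finally outputs a list of at most $\ell$ words. Let $p_k$ be the supremum, over such protocols and over all lengths at least $k+1$ of the secret word, of the probability that some list contains $u_{k+1}$. We claim that
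$$p_k\le m\ell/q+k\sqrt{mb/q}. \tag{3}$$

Each labelling has exactly $q^T$ consistent words of length $T$. Hence $\sigma_i$ is uniformly distributed, and given $\sigma_i$ the letter $a_1$ is uniform among $q$ letters. This proves (3) for $k=0$.

For $k\ge1$, fix the random bits, and let $Y=(Y_1,\dots,Y_m)$ be the first broadcasts. Let $W_i$ be the labelling $u\mapsto\sigma_i(a_1u)$, and put $W=(a_2\cdots a_T,W_1,\dots,W_m)$. Then $W$ is an instance of length $T-1$, independent of $a_1$.

Given $(a_1,W)$, the labellings $\sigma_i$ are independent, and the law of $\sigma_i$ depends only on $(a_1,W_i)$. By subadditivity of entropy, the mutual information satisfies
$$I(Y;W\mid a_1)\le\sum_iI(Y_i;W_i\mid a_1).$$

Given $a_1$, the labelling $\sigma_i$ is uniform subject to $\sigma_i(\varnothing)=s_i(a_1)$. This law depends on $a_1$ only through its $i$-th share. Under it, the restrictions of $\sigma_i$ below the $q$ letters with that share are independent. Their mutual informations with $Y_i$ therefore sum to at most $b$. Averaging over $a_1$ gives $I(Y_i;W_i\mid a_1)\le b/q$.

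By Pinsker's inequality, the law of $(a_1,Y,W)$ is within total variation $\sqrt{mb/q}$ of the law under which $W$ is independent of $(a_1,Y)$.

Now build a $(k-1)$-phase protocol for the instance $W$. The teams publicly sample $(a_1,Y)$, independently of $W$. Team $i$ then samples $\sigma_i$ from its conditional law given $(a_1,Y_i,W_i)$, arbitrarily if this is undefined. They run the remaining phases and delete the first letter of each listed word.

Under the true law, given $(a_1,Y,W)$, the labellings are independent with exactly these conditional laws. Hence the success probability changes by at most $\sqrt{mb/q}$. This gives $p_k\le p_{k-1}+\sqrt{mb/q}$, and (3) follows.

*Step 3: Lists.* Suppose that $\ell'$ pairs $(u,s)$ satisfy $|\langle e_{u,s},\hat x_i\rangle|>\tau\|\hat x_i\|$. The Gram bound gives $\ell'\tau^2\le1+\ell'\eta$, so $\ell'\le\ell:=2/\tau^2$. Let team $i$ list the prefixes of length $k+1$ of the words in these pairs.

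If (2) fails, some list contains $u_{k+1}$, because $t-1\ge k+1$. By (3), this has probability at most $2\tau+T\tau^{3/2}\le0.1$. $\blacksquare$

**Scaling.** In both theorems we construct games with $R_0=4\sqrt T$, in which a universal constant $H_0\ge1$ bounds both the Hölder constant and $\|F\|$ on $\mathcal X$. We show that (2) implies $\operatorname{gap}(\hat x)>1/5$.

Put $\lambda=R/R_0$. Replace $\mathcal X$ by $\lambda\mathcal X$, and $f_i$ by $(H\lambda^{1+\nu}/H_0)f_i(\cdot/\lambda)$. The new constants are $H$ and $R$, and the gap is multiplied by
$$\frac{H\lambda^{1+\nu}}{H_0}=\frac{\varepsilon}{H_0}\Big(\frac{\Lambda}{16T}\Big)^{(1+\nu)/2}.$$
This factor is at least $5\varepsilon$ for $T=\lfloor\Lambda/(400H_0^2)\rfloor$. By averaging over the random instance, each protocol fails with probability at least $0.9$ on some fixed instance.

### 4) Proof of Theorem 1

Take $\kappa=\lceil3/(1-\nu)\rceil$ and $m=2$. The teams are two single agents, named 1 and 2, at distance $D'=D$. Every other agent has feasible set $\{0\}\subset\mathbb R$ and cost $\mu x_l^2$, and we omit these agents below. Throughout, $\{i,j\}=\{1,2\}$, and $\theta,\varphi,r$ refer to the frame $(e_{u,s})$.

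*Step 1: Feasible sets.* Let $\pi_i(u)$ be the sum of $e^i[u']$ over the proper prefixes $u'$ of $u$, and set
$$\mathcal X_i=\operatorname{conv}\{\pi_i(u): u\text{ is $i$-consistent}\}.$$
Its points have norm at most $\sqrt{2T}$. Let $U_i$ be the open $\eta$-neighborhood of $\mathcal X_i$.

Each $x_i\in U_i$ is admissible, with coefficients supported on the pairs $(u,\sigma_i(u))$ with $u$ $i$-consistent. A sum $\pi_i(u)$ that contains $e^i_t$ also contains $e^i_1,\dots,e^i_{t-1}$. Hence the coefficients $\xi^i_t$ of the vectors $e^i_t$ satisfy
$$1\ge\xi^i_1\ge\dots\ge\xi^i_T\ge0. \tag{4}$$

*Step 2: The coupling.* Using only $\sigma_i$, define on $\mathbb R^d$
$$g_i(x_j)=-e^i[\varnothing]+\sum_{ua\ i\text{-consistent}}\theta_{u,s_j(a)}(x_j)\,\big(e^i[u^-]-e^i[ua]\big).$$

Let $x_j\in U_j$. By Lemma 1(i), a nonzero term requires $ua$ to be $j$-consistent as well. By (P), $ua$ is then a prefix of the secret word. With $y^j_t=(\langle e^j_t,x_j\rangle-\tau)_+$, $y^j_0=1$ and $y^j_{T+1}=0$, we obtain
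$$g_i(x_j)=\sum_{t=1}^T(y^j_{t+1}-y^j_{t-1})\,e^i_t\qquad\text{on }U_j. \tag{5}$$

The matrix $E_i=[e^i_1\cdots e^i_T]$ has $\|E_i\|^2\le2$, so $g_i$ is $4$-Lipschitz on $U_j$. By (4) and Lemma 1(i), the absolute values of the coefficients in (5) sum to at most $2+4\tau T$. Thus $\|g_i\|\le3$ on $U_j$.

*Step 3: The costs.* Let $K=2/\mu$, and let $\Gamma$ be a large public constant. Set
$$f_i(x)=\langle g_i(x_j),x_i\rangle+K\varphi(x_i)+2\mu\|x_i\|^2+\Gamma\,(\omega_i(x_i))_+^2,$$
$$\omega_i(x_i)=\operatorname{dist}(x_i,\mathcal X_i)^2+\frac{\eta^2}{16T}\|x_i\|^2-\frac{\eta^2}2 .$$
Within distance $\rho=\eta/2$ of $\mathcal X$ we have $\omega_i\le0$, and hence
$$F_i(x)=g_i(x_j)+Kr(x_i)+4\mu x_i .$$
On this set, the first and third terms are bounded and Lipschitz, with universal constants. They are therefore $\nu$-Hölder with a universal constant. For the second term, Lemma 1 gives $K\|r\|\le K\gamma\le1$ and
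$$K\|r(x_i)-r(x_i')\|\le K(2\gamma)^{1-\nu}\|x_i-x_i'\|^\nu\le\|x_i-x_i'\|^\nu .$$
This provides the constant $H_0$.

*Step 4: Strong monotonicity.* The map $F$ is locally Lipschitz. Consider a line with velocity $h=(h_1,h_2)$. The function $\omega_i$ is strongly convex, and $\omega_i\ge\eta^2/2$ outside $U_i$. So the last term of $f_i$ always contributes a nonnegative amount to $\langle\dot F_i,h_i\rangle$. When $x_i\notin U_i$, it contributes at least $\Gamma'\|h_i\|^2$, where $\Gamma'=\Gamma\eta^4/(8T)$.

First let $x\in U_1\times U_2$. Write $E_i^\top h_i=\dot y^i+\beta^i$, where $\beta^i$ is the part supported on inactive indices. By (5), $\dot g_i=E_iS\dot y^j$, with $S$ skew-symmetric and $\|S\|\le2$. The terms $\langle S\dot y^2,\dot y^1\rangle$ and $\langle S\dot y^1,\dot y^2\rangle$ cancel. Stacking the two agents' vectors and using $\|\dot y\|^2\le2\|h\|^2$, we get
$$\sum_i\langle\dot g_i,h_i\rangle=\sum_i\langle S\dot y^j,\beta^i\rangle\ge-2\|\dot y\|\|\beta\|\ge-K\|\beta\|^2-\mu\|h\|^2 .$$
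By Lemma 1(ii), the terms $Kr(x_i)$ contribute at least $K\|\beta\|^2-K\gamma\|h\|^2$. Since $K\gamma\le\mu$, it follows that $\langle\dot F,h\rangle\ge2\mu\|h\|^2$.

Otherwise, say $x_1\notin U_1$. Let $L$ be a global Lipschitz constant of $g_1$, $g_2$ and $Kr$, valid for all the finitely many labellings. Choose $\Gamma$ so that $\Gamma'\ge L+3\mu+L^2/\mu$. The terms of $F_2$ other than $g_2$ contribute at least $3\mu\|h_2\|^2$. This holds by Lemma 1(ii) if $x_2\in U_2$, and by the choice of $\Gamma$ if not. Therefore
$$\langle\dot F,h\rangle\ge(3\mu+L^2/\mu)\|h_1\|^2+3\mu\|h_2\|^2-2L\|h_1\|\|h_2\|\ge2\mu\|h\|^2 .$$

So $F$ is $2\mu$-strongly monotone on the whole space, and in particular $f_i$ is convex in $x_i$. As $\mathcal X$ is compact, there is a unique NE $x^\star$, and $\|x^\star\|\le2\sqrt T=R_0/2$.

*Step 5: The output is inaccurate.* Let $w=(\pi_1(u_T),\pi_2(u_T))\in\mathcal X$. By (5) and Lemma 1(i),
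$$F_i(w)=-e^i_T+4\mu w_i+O(T\gamma).$$
For every $x\in\mathcal X$ we have $4\mu\|w\|\|x-w\|\le32\mu T=0.32$. Hence
$$\langle F(w),x-w\rangle\ge1.6-\sum_i\langle e^i_T,x_i\rangle. \tag{6}$$
Under (2), this gives $\operatorname{gap}(\hat x)>1$.

At $x=x^\star$, the left side of (6) is nonpositive. By (4) and Lemma 1(i), $\sum_i\langle e^i_t,x^\star_i\rangle\ge1.6-2\tau$ for all $t$. The vector $z=\sum_{t>T/2}(e^1_t,e^2_t)$ has norm at most $2\sqrt T$, and under (2) we have $\langle z,x^\star-\hat x\rangle\ge3T/4$. Thus $\|\hat x-x^\star\|\ge\sqrt T/3=R_0/12$.

Lemma 2 and the scaling conclude the proof. The bound on $n$ follows from $b\le N^2B$. The scaled modulus is at least $5\varepsilon\cdot2\mu R_0^2/R^2\ge\varepsilon/R^2$. $\blacksquare$

### 5) Proof of Theorem 2

Take $\kappa=3$ and $m=2/\eta$. Each team is a clique of $d$ scalar agents. One member of each team is joined to a common hub by a path of length $D/2-1$. The diameter is $D$, the teams are at distance $D'=D-2\ge D/2$, and $b\le DB$. This gives the bound on $N$. Agents outside the teams have zero cost, and we omit them.

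We construct a monotone Lipschitz map $F$ on $\mathbb R^{md}$ whose $i$-th block depends only on $\sigma_i$. Such a map is the game mapping of the costs
$$f_l(x)=\int_0^{x_l}F_l(s,x_{-l})\,ds,$$
where $l$ ranges over the scalar coordinates. These costs satisfy Assumption 1.

*Step 1: A public polytope.* For each nonempty word $ua$ of length at most $T$, let
$$v_{ua}=m^{-1/2}\operatorname{col}\big((e_{u,s_i(a)})_{i=1}^m\big).$$
Two of these vectors coincide in at most one block, so they form an $\eta$-frame. From now on, $\theta$ and $r$ refer to this frame. Put $v_t=v_{u_t}$ and $V=[v_1\cdots v_T]$.

For each word $u$ with $|u|\le T$, sum the vectors $v_{u'}$ over the nonempty prefixes $u'$ of $u$. Let $Z$ be the convex hull of these sums. Then $0\in Z$, and every $z\in Z$ has $\|z\|\le\sqrt{2T}$. Each $z\in Z$ is admissible, with coefficients in $[0,1]$ that are nonincreasing along the secret word.

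*Step 2: An operator on $Z$.* Let $\psi(y)=2y-y^2/2$, and define $g=\operatorname{col}((g_i)_i)$ by
$$g_i(z)=m^{-1/2}\Big(-\psi(1)e^i[\varnothing]+\sum_{u\ne\varnothing,\ i\text{-consistent}}\psi(\theta_u(z))\big(e^i[u^-]-e^i[u]\big)\Big).$$
Put $y_t=\theta_{u_t}(z)\in[0,1]$ and $y_0=1$. Separating the prefixes of the secret word from the other words gives
$$g(z)=VG+\Delta(z),\qquad G_t=\psi(y_t)-\psi(y_{t-1}).$$
By (P), each of the other words contributes to at most one block. At most $2T/\tau$ of them are active, and $4(2T/\tau)/\sqrt m\le\gamma$. Hence $\|\Delta\|\le\gamma$ on $Z$, and $\|\dot\Delta\|\le\gamma\|\dot z\|$ along Lipschitz curves in $Z$.

Define $\Psi(z)=g(z)+9r(z)+\mu z$. We claim that, a.e. along such curves and for a universal constant $C_0$,
$$\|\Psi\|\le7,\qquad\max\big\{\|\dot\Psi\|^2,\ \langle\Psi,\dot z\rangle^2\big\}\le C_0\langle\dot\Psi,\dot z\rangle. \tag{7}$$

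Let $\delta_t=y_{t-1}-y_t$. By Lemma 1(i), $\delta_t\in[-2\tau,1]$, and so $\sum_t|\delta_t|\le2$. Moreover,
$$|G_t|\le2|\delta_t|,\qquad\dot G_t=\psi'(y_{t-1})(\dot y_t-\dot y_{t-1})+\delta_t\dot y_t .$$
In particular $\|G\|\le4$, which gives $\|\Psi\|\le7$. Summation by parts, with $\dot y_0=0$, yields
$$2\langle\dot G,\dot y\rangle=\sum_t\psi'(y_{t-1})(\dot y_t-\dot y_{t-1})^2+\sum_t\delta_t\dot y_t^2+\psi'(y_T)\dot y_T^2 .$$
Set $P=\sum_t(\dot y_t-\dot y_{t-1})^2+\sum_t|\delta_t|\dot y_t^2$. Using $\psi'\in[1,2]$ and the Cauchy–Schwarz inequality, we obtain
$$\langle\dot G,\dot y\rangle\ge P/2-2\tau\|\dot y\|^2,\qquad\|\dot G\|^2\le8P,\qquad\langle G,\dot y\rangle^2\le8P .$$

Write $V^\top\dot z=\dot y+\beta$, with $\beta$ supported on inactive indices, and set $Q=\max\{\|\dot r\|^2,\|\beta\|^2\}$. By Lemma 1(ii),
$$\langle\dot\Psi,\dot z\rangle\ge P/2-\sqrt{8PQ}+9Q+(\mu-O(\gamma))\|\dot z\|^2\ge P/4+Q+\tfrac\mu2\|\dot z\|^2 .$$
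On the other hand,
$$\|\dot\Psi\|\le4\sqrt P+9\sqrt Q+2\mu\|\dot z\|,$$
$$|\langle\Psi,\dot z\rangle|\le\sqrt{8P}+4\sqrt Q+(10\gamma+\mu\sqrt{2T})\|\dot z\|.$$
Since $(10\gamma+\mu\sqrt{2T})^2\le\mu$, the claim (7) follows.

*Step 3: A bounded monotone extension.* For $x\in\mathbb R^{md}$, put $z=\operatorname{proj}_Z(x)$, $x^\perp=x-z$ and $\chi=(1-\|x^\perp\|)_+^2$. With $K_0=14+9C_0/4$, define
$$F(x)=\chi\,\Psi(z)+K_0\frac{x^\perp}{\max\{1,\|x^\perp\|\}} .$$
Since $Z$ and $r$ are public, block $i$ depends only on $\sigma_i$. By (7), $\Psi$ is $C_0$-Lipschitz. So $F$ is globally bounded and Lipschitz with universal constants, which provides $H_0$ for all $\nu\in[0,1]$.

Along a line, write the velocity as $h=\dot z+h^\perp$. Firm nonexpansiveness of the projection gives $\langle\dot z,h^\perp\rangle\ge0$. Also, $|\dot\chi|\le2\sqrt\chi\,\|h^\perp\|$. Put $A=\langle\dot\Psi,\dot z\rangle\ge0$. Where $\|x^\perp\|<1$, (7) gives
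$$\begin{aligned}\langle\dot F,h\rangle&=\chi A+\chi\langle\dot\Psi,h^\perp\rangle+\dot\chi\langle\Psi,\dot z+h^\perp\rangle+K_0\langle h^\perp,h\rangle\\&\ge\chi A-3\sqrt{C_0\chi A}\,\|h^\perp\|+(K_0-14)\|h^\perp\|^2\ \ge\ 0 .\end{aligned}$$
Where $\|x^\perp\|\ge1$, we have $\chi=\dot\chi=0$. Only the second term of $F$ contributes there, and it is the gradient of a convex function, namely a Huber function of $\operatorname{dist}(x,Z)$. Thus $F$ is monotone.

On the sphere $\|x\|=2\sqrt T$ we have $\|x^\perp\|\ge1$. Since $0\in Z$, we also have $\langle x^\perp,x\rangle\ge\|x^\perp\|^2$, so $\langle F(x),x\rangle>0$. By Brouwer's theorem, $F$ has a zero of norm at most $2\sqrt T=R_0/2$.

*Step 4: The output is inaccurate.* If $\|\hat x^\perp\|\ge2$, take $w=\operatorname{proj}_Z(\hat x)+\hat x^\perp/\|\hat x^\perp\|$. Then $\|w\|\le R_0$ and $\langle F(w),\hat x-w\rangle\ge K_0$.

Otherwise $\|\hat x\|\le2\sqrt T$, and (2) gives
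$$|\langle v_T,\hat x\rangle|\le\tau m^{-1/2}\sum_i\|\hat x_i\|\le\tau\|\hat x\|=o(1).$$
Take $w=v_1+\dots+v_{T-1}+v_T/2\in Z$. Since $\psi(1)-\psi(1/2)=5/8$, we have $F(w)=-\frac58v_T+\mu w+O(\gamma)$. Therefore
$$\operatorname{gap}(\hat x)\ge\langle F(w),\hat x-w\rangle\ge\tfrac5{16}-8\mu T-o(1)>\tfrac15 .$$
Lemma 2 and the scaling conclude the proof. $\blacksquare$

## References

[1] M. Bianchi and S. Grammatico, "Nash equilibrium seeking under partial decision information: Monotonicity, smoothness and proximal-point algorithms," arXiv:2206.11568, 2022.

[2] M. Bianchi, G. Belgioioso, and S. Grammatico, "Fast generalized Nash equilibrium seeking under partial-decision information," *Automatica*, 2022.

[3] T. Tatarenko and A. Nedić, "Fast distributed Nash equilibrium seeking in monotone games," arXiv:2507.11703, 2025.

[4] G. Lan, S. Lee, and Y. Zhou, "Communication-efficient algorithms for decentralized and stochastic optimization," *Math. Program.*, 2020.

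[5] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for non-smooth distributed optimization in networks," *NeurIPS*, 2018.

[6] I. Kuruzov, A. Rogozin, D. Yarmoshik, and A. Gasnikov, "The mirror-prox sliding method for non-smooth decentralized saddle-point problems," arXiv:2210.06086, 2022.

[7] R. Luo, A. Rodomanov, and S. U. Stich, "Efficient gradient methods for distributed saddle problems," arXiv:2605.18604, 2026.

[8] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[9] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," *NeurIPS*, 2015.

[10] E. Nekouei, G. N. Nair, T. Alpcan, and R. J. Evans, "Lower bounds on the complexity of solving two classes of non-cooperative games," arXiv:1701.06717, 2017.

[11] S. Hart and Y. Mansour, "How long to equilibrium? The communication complexity of uncoupled equilibrium procedures," *Games Econ. Behav.*, 2010.

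[12] Y. Babichenko and A. Rubinstein, "Communication complexity of approximate Nash equilibria," *STOC*, 2017.

[13] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

[14] A. Nemirovski, "Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems," *SIAM J. Optim.*, 2004.

[15] F. Stonyakin, A. Gasnikov, P. Dvurechensky, M. Alkousa, and A. Titov, "Generalized mirror prox for monotone variational inequalities: Universality and inexact oracle," arXiv:1806.05140, 2018.

[16] A. Chambolle and T. Pock, "A first-order primal-dual algorithm for convex problems with applications to imaging," *J. Math. Imaging Vis.*, 2011.

[17] B. He and X. Yuan, "Convergence analysis of primal-dual algorithms for a saddle-point problem: From contraction perspective," *SIAM J. Imaging Sci.*, 2012.

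[18] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM J. Comput.*, 1993.

[19] P. Sen and S. Venkatesh, "Lower bounds for predecessor searching in the cell probe model," *J. Comput. Syst. Sci.*, 2008.

[20] A. Shamir, "How to share a secret," *Commun. ACM*, 1979.

[21] Y. Ouyang and Y. Xu, "Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems," *Math. Program.*, 2021.
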